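\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ii}{\mathrm{i}}

\title{Self-Directed Learning of Random Halfspaces on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

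\begin{document}
\maketitle

\begin{abstract}
A self-directed learner is given $n$ unlabeled points in $\R^d$ and predicts their labels one at a time, in an order of its choice. For halfspaces, a random order costs about $d\log n$ mistakes. Diakonikolas, Kontonis, Tzamos, and Zarifis showed that a good order labels the whole dataset with $O(d\log\log n)$ mistakes when the points are uniform on the sphere. We show that the logarithmic barrier can be broken with no assumption on the points, as long as the target is random.

For \emph{every} dataset and a uniformly random halfspace, we give a learner that labels all $n$ points with $O(d^5(\log n)^{7/8}(\log\log n)^{1/4})$ expected mistakes. We also construct datasets on which every learner makes $\Omega(d\sqrt{\log(n/d)})$ expected mistakes. In each fixed dimension $d\ge3$, the optimal rate therefore lies between two fractional powers of $\log n$. Finally, we determine how much randomness is needed. If an adversary chooses both the dataset and the target, and the target is then perturbed by noise of size $\sigma$, then $o(\log n)$ mistakes are achievable if and only if $\sigma=n^{-o(1)}$.
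\end{abstract}

\section{Introduction}

Linear classification has been studied online since the perceptron \cite{Ros58}, and the number of wrong predictions is the standard measure of success \cite{Lit88}. Usually the learner has no control over the order of the examples. When a pool of unlabeled data is available in advance, however, the learner may postpone the examples it is unsure about. This is the self-directed model of \cite{GRS93,GS94}.

\begin{definition}[Self-Directed Learning of Halfspaces]
The learner is given a set $X\subset\R^d$ of $n$ points, labeled by $x\mapsto\sgn(w\cdot x)$ for an unknown target $w$. In each round it selects a point it has not selected before, predicts its label, and is told the true label. It must go on until all of $X$ is labeled. Its cost is the number of wrong predictions.
\end{definition}

\paragraph{The Logarithmic Barrier}
The halving algorithm makes $O(d\log n)$ mistakes in any order. Diakonikolas, Kontonis, Tzamos, and Zarifis \cite{DKTZ23} showed that a random order requires $\Omega(d\log n)$ mistakes for large $n$, and gave two ways around this barrier. If $X$ is drawn uniformly from the sphere, then $O(d\log\log n)$ mistakes suffice. If $X$ is arbitrary, then $\widetilde O(d^2\log(1/\epsilon))$ mistakes suffice to label all but an $\epsilon$-fraction of it. The first result needs very regular data, and the second returns to $\log n$ when every point has to be labeled.

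\paragraph{Random Data versus a Random Target}
When the data are uniform on the sphere, rotational symmetry lets one take the target to be uniform as well. Both the $\log\log n$ upper bound and the random-order lower bound of \cite{DKTZ23} are thus statements about a random halfspace. The analysis of the upper bound relies on the data supplying, at every scale, fresh examples that point in all directions. An arbitrary dataset need not do so. It may be clustered, degenerate, or fractal, and it may behave differently at each scale. This leads to the following question.
\begin{center}
\emph{Does choosing the order beat $\log n$ mistakes on every dataset, for a typical halfspace?}
\end{center}
We show that it does, and that the optimal rate is neither $\log n$ nor $\log\log n$.

\subsection{Our Results and Techniques}

Our main result assumes nothing about the dataset: no margin, no general position, and no bound on the bit complexity.

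\begin{informal}[Sublogarithmic Mistakes on Every Dataset]\label{inf:main}
For every set of $n$ points in $\R^d$, there is a self-directed learner that labels all the points and makes $\poly(d)\cdot\widetilde O((\log n)^{7/8})$ expected mistakes when the target is uniform on the sphere.
\end{informal}

The labels carry $O(d\log n)$ bits, so the learner must extract many bits from each mistake. One mistake yields many bits if the learner can sweep through a dense family of nearly parallel hyperplanes near the target. We show that an arbitrary dataset either contains such families, in the geometry of the current version space, or is about to be exhausted. The proof uses two tools from the study of Kakeya sets, a high-frequency estimate and a second-moment argument. Section~\ref{sec:roadmap} gives an overview.

Our second result shows that a power of $\log n$ is necessary. In particular, the $\log\log n$ rate depends on the randomness of the data.

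\begin{informal}[Lower Bound]\label{inf:lower}
For $d\ge3$ there are datasets on which every self-directed learner makes $\Omega(d\sqrt{\log(n/d)})$ expected mistakes against a uniformly random target.
\end{informal}

The hard datasets consist of $2^{\Theta(\sqrt{\log n})}$ families of parallel lines whose offsets form Cantor sets. The gaps of these sets interrupt every sweep.

Our third result shows that very little randomness suffices, and that the learner need not know its distribution.

\begin{informal}[Smoothed Targets]\label{inf:smooth}
Suppose an adversary picks the dataset and a target of norm at most $1$, which is then perturbed uniformly within a ball of radius $\sigma\le1$. A learner that does not know $\sigma$ can achieve $\poly(d)(\log n)^{8/9}(\log(2/\sigma))^{1/9}$ mistakes. For fixed $d\ge3$, a bound of $o(\log n)$ is achievable if and only if $\sigma=n^{-o(1)}$.
\end{informal}

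We do not determine the optimal exponent of $\log n$, which lies in $[1/2,7/8]$. We have not optimized the dependence on $d$, and our upper bounds improve on halving only when $\log n$ exceeds a polynomial in $d$. Our learners are explicit, but we make no claim about their running time.

\subsection{Related Work}

The closest work is \cite{DKTZ23}, from which we take the idea of predicting in order of decreasing margin until a mistake occurs. Ben-David, Kushilevitz, and Mansour \cite{BKM97} compare the self-directed model with other orderings. Devulapalli and Hanneke \cite{DH24} characterize its worst-case mistake bound by a combinatorial dimension, and give a lower bound for halfspaces that does not grow with $n$. Kontonis, Ma, and Tzamos study self-directed linear regression, including random targets on arbitrary data \cite{KMT23}. They also give an efficient self-directed classifier with $O(d\log n)$ expected mistakes \cite[Theorem~C.5]{KMT24}. We know of no earlier $o(\log n)$ bound for labeling an arbitrary dataset when $d\ge3$, even with a uniform target.

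The relation between mistakes and information under a prior is studied in \cite{HKS94}. Smoothed analysis \cite{ST04} of online classification usually perturbs the examples, and gives logarithmic mistake bounds \cite{BS22}; here only the target is perturbed. In point location \cite{HKLM20} every query is charged, but synthetic points may be queried. Our learner is charged only for mistakes and is confined to the dataset.

Several of our tools come from elsewhere. Lemma~\ref{lem:parallel} is a backwards analysis in the style of Seidel \cite{Sei91}. The potential in Lemma~\ref{lem:bundle}, the volume of a body containing a neighborhood of the version space, is related to the Steiner potentials of contextual search \cite{LPS21}. Lemma~\ref{lem:depth} adapts C\'ordoba's $L^2$ argument \cite{Cor77}. Lemma~\ref{lem:high} is the Fourier computation behind projection theorems \cite{Kau68} and the high-low method of Guth, Solomon, and Wang \cite{GSW19}; see also \cite{CPZ25}.

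\section{Self-Directed Learning of a Random Halfspace}\label{sec:upper}

This section proves the following formal version of Informal Theorem~\ref{inf:main}. Taking $K_0$ to be the unit ball gives a uniformly random direction. Throughout, $d\ge2$, logarithms are in base $2$, and $C,c$ denote positive universal constants.

\begin{theorem}[Random Target, Arbitrary Data]\label{thm:main}
Let $K_0\subset\R^d$ be a convex body and let $X\subset\R^d$ have $n\ge4$ points. There is a randomized self-directed learner that labels all of $X$ and, when $w$ is uniform on $K_0$, makes
\[
O\big(d^5(\log n)^{7/8}(\log\log n)^{1/4}\big)
\]
mistakes in expectation.
\end{theorem}

\subsection{Roadmap of the Proof of Theorem~\ref{thm:main}}\label{sec:roadmap}

\paragraph{Cells and Gains}
We work in the space of targets, and allow an example to be any nonconstant affine function $x:\R^d\to\R$, with label $\sgn x(w)$. We may rescale examples by nonzero constants and change coordinates affinely. A known label can be read again at no cost.

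The \emph{cell} is the closure of the set of targets in $K_0$ that agree with all labels seen so far. Given the history, including the learner's coins, $w$ is uniform on the cell. Passing from a cell $K$ to a cell $K'$ \emph{gains} $\log(\vol K/\vol K')$ bits. We write $\omega_K(x)=\max_Kx-\min_Kx$. We call $K$ \emph{round} if $B_1\subseteq K\subseteq B_d$, where $B_r$ is the ball of radius $r$ about the origin. By John's theorem \cite{Joh48}, every convex body is round in suitable coordinates. Appendix~\ref{app:prelim} collects the elementary facts we use.

The expected total gain is at most $2d\log n$. The next proposition gains bits cheaply whenever the target is likely to be very close to the hyperplane of some example.

\begin{proposition}[Many Bits per Mistake]\label{pro:fast}
There is a universal constant $C_0$ such that the following holds for integers $J\ge C_0d^{16}$. Let $w$ be uniform on a round body $K_0$, and let $Y$ be a finite set of examples with $\|\nabla y\|_\infty=1$ such that
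$\pr[\min_{y\in Y}|y(w)|\le2^{-J}]\ge1/2$.
Then there is a procedure that labels some examples of $Y$ and whose gain $\Gamma$ satisfies $\E\Gamma\ge1$ and
\[
\E[\text{mistakes}]\le C\,d^{15/4}J^{-1/8}(\log J)^{1/4}\cdot\E\Gamma .
\]
\end{proposition}

If its hypothesis fails, then labeling a small net of the dataset finishes the task with probability $1/2$. A recursion then gives the theorem.

\paragraph{Sweeping Bundles}
Parallel hyperplanes can be labeled with one mistake, by going through them in order. A \emph{bundle} of nearly parallel hyperplanes can be ordered approximately, using an estimate of $w$. An estimate with error $2^{-g}$ orders a bundle of width $\gamma$ up to error $2^{-g}\gamma$, however small $\gamma$ is. Ignoring factors of $d$, we show that $g$ mistakes, paid only once, are enough to simulate such an estimate. After that, any $N$ bundles can be swept together with about $\log N$ mistakes.

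\paragraph{Heavy and Light Examples}
We put a measure $\nu$ on the examples and, at each scale, cut their parameter space into cubes. Suppose we want $k$ bits per mistake. Few cubes of large mass pass near $w$, about $2^{k^2}$ of them. If one of them contains an example very close to $w$, then sweeping them all gains $g\approx k^3$ bits for about $k^2$ mistakes.

The remaining, light, part of $\nu$ has a density with almost no high frequencies. We show that this smoothness passes to narrow bundles in the geometry of the current cell, although that cell was chosen adaptively and may be arbitrarily thin. The learner can then follow a random sequence of $k$ ever narrower bundles, and gain about $k^2$ bits for about $k$ mistakes.

\paragraph{Choosing the Measure}
These steps work down to any scale at which $\nu$ has non-negligible density at $w$. We take $\nu$ to be the law of an example very close to a random target. Its density may decay quickly at most targets. In that case a second-moment argument shows that the density survives to the finest scale $2^{-J}$ on a $J^{-1/2}$-fraction of the targets. Either way, the expected number of usable scales is about $\sqrt J$ or more. This pays for the one-time cost $g$ when $\sqrt J\ge kg\approx k^4$, which is the source of the exponent $1/8$.

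\subsection{Sweeping Bundles}

\begin{lemma}[Running Procedures Together]\label{lem:parallel}
Consider $N$ deterministic procedures, each of which adaptively labels some examples and makes at most two mistakes. For every target at which no example vanishes, a randomized learner can carry out all of them with $O(d\log(2N))$ expected mistakes.
\end{lemma}

\begin{proof}
Fix $w$, and let $S_i$ be the set of examples that procedure $i$ labels when run alone. Affine functions form a space of dimension $d+1$. For a set $S$ of examples, let $h_S$ be the linear functional on this space of least Euclidean norm such that $\sgn(x(w))h_S(x)\ge1$ for all $x\in S$. It exists, it is unique, and it is determined by at most $d+1$ of its constraints.

Run the procedures in a uniformly random order. During the $t$-th one, select examples as it would. Predict with $h_S$, where $S$ is the union of the previous $t-1$ sets, until the first mistake. After that, use the procedure's own predictions. This costs at most three mistakes, and costs none unless adding the $t$-th set changes $h_S$. Given which $t$ procedures come first, at most $d+1$ of them change the functional when removed. The expected cost is therefore at most $\sum_{t\le N}3(d+1)/t$.
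\end{proof}

A \emph{bundle of width $\gamma$} is a finite set of examples whose gradients are at pairwise Euclidean distance at most $\gamma$. An example $x$ is \emph{$\tau$-resolved} on a cell if $x\ge-\tau$ on the whole cell or $x\le\tau$ on the whole cell.

\begin{lemma}[Resolving Bundles]\label{lem:bundle}
Suppose the initial cell is round, $g\ge q$, and $2^q\ge5d^3$. There is a procedure that serves an adaptive sequence of requests, each consisting of at most $2^q$ bundles. After a request, every member of a requested bundle of width $\gamma$ is $2^{-g}\gamma$-resolved on the current cell. Other examples may be labeled between requests. The expected number of mistakes of the procedure is
\[
O\big(d^3g+d^2q\cdot\E[\text{number of requests}]\big).
\]
\end{lemma}

\begin{proof}
Put $\epsilon=2^{-g-3q}$. We maintain a convex body $W$ that contains the $\epsilon$-neighborhood of the current cell. Initially $W=[-2d,2d]^d$.

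A \emph{sweep} of a bundle at a point $v$ has two passes. The first goes through the bundle in decreasing order of $x(v)$ and predicts $+$ until it meets a negative example $x^-$. The second goes in increasing order and predicts $-$ until it meets a positive example $x^+$. A sweep makes at most two mistakes. Either it labels the whole bundle, or every unlabeled member satisfies
\begin{equation}\label{eq:sandwich}
x^+(v)\le x(v)\le x^-(v).
\end{equation}
The sweep finds an \emph{inversion} if $x^-(v)-x^+(v)>\epsilon\gamma$. In that case we intersect $W$ with the halfspace $\{x^--x^+\le\epsilon\gamma\}$, which removes $v$. The invariant is preserved, because $x^--x^+$ is nonpositive on the new cell and has gradient of norm at most $\gamma$.

A request is served in rounds. In a round, take coordinates in which $W$ is round, and sweep every requested bundle at every point of $2^{-2q}\mathbb Z^d\cap W$. There are at most $2^{q+3dq}$ sweeps, so by Lemma~\ref{lem:parallel} the round costs $O(d^2q)$ expected mistakes. Let $W'$ be the body left after all the cuts. If $\vol W'\le2^{-q}\vol W$, we start another round. Since $W$ always contains a ball of radius $\epsilon$ in the original coordinates, this happens $O(dg/q)$ times over all requests.

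Otherwise, by Fact~\ref{fact:slab}, $W'$ has width at least $2^{1-q}/d$ in every direction, in the coordinates of the round. By John's theorem it contains a ball of radius $2^{-q}/d^2$. Hence it contains grid points $v_0$ and $v_0+2^{-2q}e_i$ for $1\le i\le d$. No inversion was found at these points. By \eqref{eq:sandwich}, two unlabeled members $x,x'$ of one bundle differ by at most $\epsilon\gamma$ at each of them. As $x-x'$ is affine,
\[
|x-x'|\le(1+4d^{3/2}2^{2q})\,\epsilon\gamma\le2^{-g}\gamma\qquad\text{on }W.
\]
Finally, label one unlabeled member of each bundle that has one, again using Lemma~\ref{lem:parallel}. Every member is now within $2^{-g}\gamma$, on the new cell, of a function of constant sign there.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:fast}}

We use the parameters
\begin{gather*}
\ell=\lceil10\log J\rceil,\qquad k=\lfloor c_0J^{1/8}d^{-3/4}\ell^{-1/4}\rfloor,\qquad \beta=2^{-\ell},\qquad\kappa=\beta^k,\\
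M=\beta^{-5k},\qquad\Lambda=M^{k+6},\qquad\eta=\Lambda^{-C_1d},\qquad q=2\log(1/\eta),\qquad g=kq.
\end{gather*}
The large constant $C_1$ is chosen first, then the small constant $c_0$, and then $C_0$. We take $C_0$ large enough that $k\ge4d$. Note that $\beta\le J^{-10}$ and
\begin{equation}\label{eq:kg}
kg=O(C_1dk^4\ell)=O(C_1c_0^4\sqrt J/d^2).
\end{equation}
A point $w$ is \emph{interior} in a cell $K$ if $w+\beta(K-K)\subseteq K$.

\subsubsection{Choosing the Measure}

Let $\delta=2^{-J}$. With probability at least $3/4$, the target lies in $(1-\frac1{4d})K_0$, and then $w+B_{1/(4d)}\subseteq K_0$. With probability at least $1/4$, it also satisfies $|x_w(w)|\le\delta$ for some $x_w\in Y$; take the first such example. Some partial derivative of $x_w$ is $\pm1$. After permuting coordinates and changing signs of examples, we obtain a set $G$ of such targets with $\pr[G]\ge1/(4d)$, for which every $x_w$ has the form
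\[
x(\theta,t)=t-a\cdot\theta-b,\qquad(\theta,t)\in\R^{d-1}\times\R,\quad\|a\|_\infty\le1.
\]
We identify such an example with $(a,b)\in\R^d$. It has $\omega_{K_0}(x)\ge2$, so by Fact~\ref{fact:slab},
\begin{equation}\label{eq:density}
x(w)\text{ has density at most }d/2.
\end{equation}
Define $\nu(\{x\})=\pr[w\in G,\ x_w=x]$, a measure of mass at most $1$, and put
\[
\rho_r(w)=\frac{\nu\{x:|x(w)|\le r\}}{2r}.
\]
The \emph{depth} $D(w)$ is the largest $j\in\{1,\dots,J\}$ with $\rho_{2^{-j}}(w)\ge\kappa$, or $0$ if there is none.

\begin{lemma}[Expected Depth]\label{lem:depth}
$\E D\ge c\sqrt J/d^2$.
\end{lemma}

\begin{proof}
Let $s=\lceil\sqrt J\rceil$ and $G'=\{w\in G:D(w)<s\}$. If $\pr[G']\le1/(8d)$, then $\E D\ge s/(8d)$. So assume $\pr[G']>1/(8d)$.

Tile $\R^{d-1}$ by cubes $I$ of side $\alpha=1/(16d^2)$. Let $\nu_I$ be the image under $w\mapsto x_w$ of Lebesgue measure on $G'\cap(I\times\R)$, divided by $\alpha^{d-1}$. It has mass at most $2d$, and $\nu_I\le V\nu$ with $V=\vol(K_0)/\alpha^{d-1}\le(32d^3)^d$. Our parameters give $V\kappa\le1/J\le1/(16d)$.

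The difference of two examples depends only on $\theta$. Let $\dist_I(x,x')=\max_I|x-x'|$. For $x\in\supp\nu_I$ and dyadic $r\ge\delta$, we claim that
\begin{equation}\label{eq:frostman}
\nu_I\{x':\dist_I(x,x')\le r\}\le
\begin{cases}4r&\text{always},\\ 4r/J&\text{if }r\le2^{-s-1}.\end{cases}
\end{equation}
For the first bound, every $w'$ that contributes to the left side lies in the slab $|x|\le r+\delta$. For the second, write $x=x_w$ with $w\in G'\cap(I\times\R)$. Each $x'$ counted has $|x'(w)|\le2r$, so the left side is at most $4rV\rho_{2r}(w)\le4rV\kappa$. Summing \eqref{eq:frostman} over dyadic $r\le2d$, and using the total mass for larger $r$, gives
\begin{equation}\label{eq:energy}
\int\frac{d\nu_I(x')}{\max(\dist_I(x,x'),\delta)}\le Cs.
\end{equation}

For $w\in I\times\R$ let $f(w)=\nu_I\{x:|x(w)|\le\delta\}/(2\delta)$. A point where $f>0$ is within $2d\alpha+2\delta\le1/(4d)$ of $G'$, so it lies in $K_0$. Integrating first in $t$ gives $\int f=\vol G'$.

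The slabs $|x|\le\delta$ and $|x'|\le\delta$ meet only above those $\theta$ where $|x-x'|\le2\delta$. These $\theta$ form at most an $8d\delta/\max(\dist_I(x,x'),\delta)$ fraction of $I$. Indeed, this is trivial if $\dist_I(x,x')<4\delta$. Otherwise, if such a $\theta$ exists, then $\omega_I(x-x')\ge\dist_I(x,x')/2$ and Fact~\ref{fact:slab} applies. Expanding $f^2$ and using \eqref{eq:energy}, we get $\int f^2\le Cds\vol G'$.

Thus $\E f=\pr[G']$ and $\E f^2\le Cds\,\pr[G']$. By the Paley--Zygmund inequality, $f\ge1/(16d)$ with probability at least $c/(d^2s)$. At such a point $\rho_\delta\ge f/V\ge\kappa$, so $D=J$. Hence $\E D\ge cJ/(d^2s)$.
\end{proof}

\subsubsection{The Procedure}

Let $\mathcal J$ be the set of integers in $[-1-2\log d,\,J+2\log d]$, so that $|\mathcal J|\le2J$. Whenever $j\in\mathcal J$ is understood, we write
\[
r=2^{-j},\qquad\gamma_i=rM^{-i},\qquad\tau_i=rM^{-i-3},\qquad\tau_i'=\beta\tau_i/3.
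\]
A dyadic cube of side $r$ in $(a,b)$-space is \emph{heavy} if its $\nu$-mass exceeds $\eta r$. Let $\mu_j$ be the restriction of $\nu$ to the complement of the heavy cubes of side $r$. These measures do not depend on the run.

Let $K$ be a cell reached with total gain $\Gamma<J$. Choose a matrix $T$ and a point $w_K$ such that $w_K+TB_1\subseteq K\subseteq w_K+TB_d$. In these coordinates an example has gradient $u(x)=T^\top\nabla x$, and $2|u(x)|\le\omega_K(x)\le2d|u(x)|$. The \emph{level} of $x\in\supp\nu$ is the integer $j$ with $2^{-j-1}<|u(x)|\le2^{-j}$. By Fact~\ref{fact:slab}, $2^{1-\Gamma}/d\le\omega_K(x)\le2d^{3/2}$. Therefore
\begin{equation}\label{eq:level}
j\in\mathcal J\qquad\text{and}\qquad j\le\Gamma+2\log d.
\end{equation}
Let $S_j$ be the set of examples of level $j$ in $\supp\mu_j$.

\begin{figure}[ht]
\centering
\fbox{\parbox{6in}{
\textbf{Algorithm 1.} Start an \emph{outer} copy of Lemma~\ref{lem:bundle} on $K_0$, with parameters $(g,q)$. Repeat the following step until it fails or the total gain reaches $J$.

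\medskip
\textsc{Step} at the current cell $K$:
\begin{enumerate}\setlength\itemsep{0.1em}
\item Start a fresh \emph{inner} copy of Lemma~\ref{lem:bundle} on $K$, in the coordinates given by $T$, with parameters $(5\log M,\ell)$. Request the bundle of width $2$ formed by multiplying each $x\in\supp\nu$ by $2^j$, where $j$ is its level. For each $j$, let $Z_1^j$ be the set of $x\in S_j$ with $|x|\le\tau_1$ on the new cell.
\item \textbf{Light branch.} If $\mu_j(Z_1^j)\ge\kappa^2\tau_1$ for some $j$, take the first such $j$ and set $Z_1=Z_1^j$. For $i=1,\dots,k$:
\begin{enumerate}\setlength\itemsep{0.1em}
\item Draw $x_i\in Z_i$ with probability proportional to $\mu_j$. Draw $z_i$ uniformly from $u(x_i)+[-\gamma_i,\gamma_i]^d$.
\item Request $A_i=\{x\in\supp\mu_j:\|u(x)-z_i\|_\infty\le\gamma_i\}$ from the inner copy.
\item Let $Z_{i+1}$ be the set of $x\in A_i$ with $|x|\le\tau_{i+1}$ on the new cell. Fail if it is empty.
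\end{enumerate}
\item \textbf{Heavy branch.} If there is no such $j$, list for all $j\in\mathcal J$ the heavy cubes of side $r$ that contain some $x\in\supp\nu$ with $|x|\le3dr$ on $K$. Fail if there are more than $2^q$. Otherwise request them from the outer copy, viewing the part of $\supp\nu$ in each cube as a bundle of width $\sqrt d\,r$. Fail if the step has gained fewer than $g/2$ bits.
\end{enumerate}}}
\end{figure}

We record two consequences of the definitions. First, the initial request leaves each example of level $j$ resolved to within $2M^{-5}r\le\tau_1'$, and the request for $A_i$ leaves its members resolved to within $2\sqrt dM^{-5}\gamma_i\le\tau_{i+1}'$. If $w$ is interior in the respective new cell, Fact~\ref{fact:interior} gives
\begin{equation}\label{eq:certified}
Z_1^j\supseteq\{x\in S_j:|x(w)|\le\tau_1'\},\qquad Z_{i+1}\supseteq\{x\in A_i:|x(w)|\le\tau'_{i+1}\}.
\end{equation}

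Second, $z_i$ and the gradients of all members of $A_i$ are within $2\sqrt d\sum_{i'}\gamma_{i'}\le r/4$ of $u(x_1)$. So $|z_i|\le2r$, and every $x\in Z_{k+1}$ has $\omega_K(x)\ge r/2$. By Fact~\ref{fact:slab}, a light branch that does not fail multiplies the volume by at most $4dM^{-k-4}$. As $g/2\ge k\log M$, \emph{every step that does not fail gains at least $k\log M$ bits}. In particular, there are at most $J$ steps.

\subsubsection{Light Examples Are Equidistributed}

Fix $j\in\mathcal J$ and write $\mu=\mu_j$. We measure the high frequencies of $\mu$, as seen from $w$, by
\[
F(w)=\sup_H\Big|\frac1r\iint H(\lambda)e^{\ii\lambda x(w)/r}\,d\lambda\,d\mu(x)\Big|.
\]
The supremum is over smooth functions $H$ supported in $1\le|\lambda|\le\Lambda$ with $|H|,|H'|\le1$.

\begin{lemma}[High Frequencies]\label{lem:high}
$\E F(w)\le\Lambda^{Cd}\sqrt\eta$.
\end{lemma}

\begin{proof}
Let $\widehat\mu(\xi)=\int e^{-\ii\xi\cdot(a,b)}d\mu$ and
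\[
\Phi(\theta,t)=\frac1r\int_{1\le|\lambda|\le\Lambda}e^{\ii\lambda t/r}\,\widehat\mu(\lambda\theta/r,\lambda/r)\,d\lambda.
\]
For $h(s)=\int H(\lambda)e^{\ii\lambda s}d\lambda$, the expression in the definition of $F(\theta,t)$ equals $\frac1{2\pi}\int h(s)\Phi(\theta,t-rs)\,ds$. By Plancherel's theorem, $\int(1+s^2)|h|^2\le8\pi\Lambda$. Cauchy--Schwarz then gives
\[
F(\theta,t)^2\le\Lambda\int\frac{|\Phi(\theta,t-rs)|^2}{1+s^2}\,ds,
\]
and a second use of Plancherel's theorem gives
\[
\int F(\theta,t)^2dt\le\frac{C\Lambda}r\int_{1\le|\lambda|\le\Lambda}|\widehat\mu(\lambda\theta/r,\lambda/r)|^2d\lambda.
\]
Integrate over $|\theta|\le d$. The map $(\theta,\lambda)\mapsto(\lambda\theta/r,\lambda/r)$ is injective, has Jacobian $|\lambda|^{d-1}r^{-d}\ge r^{-d}$, and takes values in $B_U$ for $U=2d\Lambda/r$. Hence
\[
\int_{K_0}F^2\le C\Lambda r^{d-1}\int_{B_U}|\widehat\mu|^2 .
\]
Bounding the indicator of $B_U$ by $2e^{-|\xi|^2/(2U^2)}$, we get
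\[
\int_{B_U}|\widehat\mu|^2\le(CU)^d\iint e^{-U^2|p-p'|^2/2}\,d\mu(p)\,d\mu(p')\le(C'U)^d\eta r.
\]
The last step uses that $Ur\ge1$, that $\mu$ has mass at most $1$, and that each dyadic cube of side $r$ has $\mu$-mass at most $\eta r$. The powers of $r$ cancel, and $\vol K_0\ge d^{-d}$. So $\E F^2\le\Lambda^{Cd}\eta$.
\end{proof}

The function $F$ does not depend on the cell. The next lemma shows that it nevertheless controls all the bundles defined by the cell's geometry. Given $K$ and $w$, put
\begin{gather*}
m_i(z,\tau)=\frac{\mu\{x:\|u(x)-z\|_\infty\le\gamma_i,\ |x(w)|\le\tau\}}{(2\gamma_i)^d\cdot2\tau},\\
\Delta_i=\int_{|z|\le2r}\big|m_i(z,\tau_i)-m_i(z,\tau'_{i+1})\big|\,dz.
\end{gather*}

\begin{lemma}[Equidistribution in an Adaptive Cell]\label{lem:equi}
Let $w$ be uniform on $K_0$, and let $K\subseteq K_0$ be a random convex body such that $w$ is uniform on $K$ given $K$. For $1\le i\le k$,
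\[
\E\big[\Delta_i\cdot\one\{w\text{ is interior in }K\}\big]\le Cd^2/M.
\]
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_i$, $\tau=\tau_i$ and $\tau'=\tau'_{i+1}$. Let $p_\tau$ be the uniform density on $[-\tau,\tau]$. Then
\[
m_i(z,\tau)-m_i(z,\tau')=\int p_\gamma^{\otimes d}(u(x)-z)\,(p_\tau-p_{\tau'})(x(w))\,d\mu(x).
\]

We first replace the two factors by band-limited functions. Fix an even Schwartz function $\phi$ such that $0\le\widehat\phi\le1$, $\widehat\phi=1$ on $[-1,1]$, and $\widehat\phi=0$ outside $[-2,2]$. Let $\phi_\sigma(s)=\phi(s/\sigma)/\sigma$, and define
\[
\psi=(p_\tau-p_{\tau'})*(\phi_{\tau'/M}-\phi_{M\tau}),\qquad\chi=(p_\gamma*\phi_{\gamma/M})^{\otimes d}.
\]
For all $y,\sigma>0$ we have $\|p_y-p_y*\phi_\sigma\|_1\le C\sigma/y$ and $\|p_y*\phi_\sigma-\phi_\sigma\|_1\le Cy/\sigma$. Therefore
\[
\|p_\tau-p_{\tau'}-\psi\|_1\le C/M,\qquad\|\psi\|_1\le C,\qquad\|p_\gamma^{\otimes d}-\chi\|_1\le Cd/M.
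\]
It follows that $\Delta_i$ is at most
\begin{equation}\label{eq:split}
\int\Big(|p_\tau-p_{\tau'}-\psi|+\frac{Cd}M|\psi|\Big)(x(w))\,d\mu(x)
+\int_{|z|\le2r}\Big|\int\chi(u(x)-z)\psi(x(w))\,d\mu(x)\Big|\,dz.
\end{equation}
The first term does not involve $K$. By \eqref{eq:density}, its expectation is at most $Cd^2/M$.

For the second term, apply Fourier inversion to $\chi$ and $\psi$, and write their frequencies as $\lambda\zeta/r$ and $\lambda/r$. Since $x(w)+u(x)\cdot\zeta=x(w+T\zeta)$, we obtain
\[
\chi(u(x)-z)\psi(x(w))=r^{-d}\int_{\R^d}\frac1r\int H_{z,\zeta}(\lambda)\,e^{\ii\lambda x(w+T\zeta)/r}\,d\lambda\,d\zeta,
\]
where
\[
H_{z,\zeta}(\lambda)=(2\pi)^{-d-1}|\lambda|^d\,\widehat\chi(\lambda\zeta/r)\,e^{-\ii\lambda\zeta\cdot z/r}\,\widehat\psi(\lambda/r).
\]
The last factor vanishes unless $r/(M\tau)\le|\lambda|\le2Mr/\tau'$, and this range lies inside $[1,\Lambda]$. The factor $\widehat\chi$ vanishes unless $\|\lambda\zeta/r\|_\infty\le2M/\gamma$. So $H_{z,\zeta}=0$ unless $\|\zeta\|_\infty\le2M^2\tau/\gamma=2/M$, which implies $|\zeta|\le\beta$.

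For such $\zeta$ and $|z|\le2r$, we have $|H_{z,\zeta}|,|H'_{z,\zeta}|\le\Lambda^{d+1}$. Indeed, $\gamma\le r$ and $M\tau\le r$, so the factors of $\widehat\chi$ and $\widehat\psi$ are built from the bounded Lipschitz functions $\widehat p_1$ and $\widehat\phi$, evaluated at $\lambda$ times numbers in $[-1,1]$. The second term of \eqref{eq:split} is thus at most
\[
4^d\Lambda^{d+1}\int_{|\zeta|\le\beta}F(w+T\zeta)\,d\zeta.
\]
Translation by $T\zeta$ maps the interior points of $K$ into $K$. Hence, for each $\zeta$,
\[
\E\big[F(w+T\zeta)\one\{w\text{ is interior in }K\}\mid K\big]\le\E[F(w)\mid K].
\]
By Lemma~\ref{lem:high}, the second term contributes at most $\Lambda^{Cd}\sqrt\eta$. This is at most $1/M$ once $C_1$ is large.
\end{proof}

\subsubsection{Neither Branch Fails Early}

Let $\mathcal I$ be the event that $w$ is interior in the cell at the start of every step and after every request. There are at most $J(k+3)$ such cells, so $\pr[\mathcal I]\ge1-J^{-2}$ by Fact~\ref{fact:interior}. If the procedure stops before its $t$-th step, we regard its final cell as the starting cell of that step.

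\begin{lemma}[Light Branch]\label{lem:light}
The probability that $\mathcal I$ holds and some light branch fails is at most $J^{-2}$.
\end{lemma}

\begin{proof}
Fix a step and a level $j$, and condition on $w$ and on the starting cell $K$. Call $z$ \emph{bad} at stage $i$ if $m_i(z,\tau'_{i+1})<m_i(z,\tau_i)/2$. Let $\mathcal C_i$ be the event that the step takes the light branch at level $j$, that $w$ is interior in $K$ and in the cells after the step's first $i$ requests, and that none of $z_1,\dots,z_{i-1}$ is bad. We show by induction that $Z_i$ is nonempty on $\mathcal C_i$, and that for every example $x$,
\begin{equation}\label{eq:dominate}
\pr[\mathcal C_i,\ x_i=x]\le R_i\,\frac{\mu(\{x\})\one\{|x(w)|\le\tau_i\}}{2\tau_i},\qquad R_i=2\kappa^{-2}(6/\beta)^{i-1}.
\end{equation}
For $i=1$ this follows from $\mu(Z_1)\ge\kappa^2\tau_1$.

Assume \eqref{eq:dominate}. Then, on $\mathcal C_i$, the vector $z_i$ has sub-probability density at most $R_im_i(z,\tau_i)$. On $\mathcal C_{i+1}$, the inclusion \eqref{eq:certified} gives
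\[
\mu(Z_{i+1})\ge(2\gamma_i)^d\,2\tau'_{i+1}\,m_i(z_i,\tau'_{i+1})\ge(2\gamma_i)^d\,\tau'_{i+1}\,m_i(z_i,\tau_i).
\]
The right side is positive because $x_i$ contributes to it. An example $x$ can be drawn as $x_{i+1}$ only if $|x(w)|\le\tau_{i+1}$ and $z_i\in u(x)+[-\gamma_i,\gamma_i]^d$. When we integrate over this box, the factors $m_i(z,\tau_i)$ cancel. We get $\pr[\mathcal C_{i+1},\,x_{i+1}=x]\le R_i\mu(\{x\})/\tau'_{i+1}$, which is \eqref{eq:dominate} for $i+1$.

So on $\mathcal I$ the branch can fail only if, for some $i\le k$, the event $\mathcal C_i$ holds and $z_i$ is bad. For bad $z$ we have $m_i(z,\tau_i)\le2|m_i(z,\tau_i)-m_i(z,\tau'_{i+1})|$. This event therefore has conditional probability at most $2R_i\Delta_i\one\{w\text{ is interior in }K\}$. As $R_i\le\beta^{-4k}$, Lemma~\ref{lem:equi} bounds its unconditional probability by $Cd^2\beta^k$. Now sum over at most $J$ steps, $2J$ levels and $k$ stages.
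\end{proof}

\begin{lemma}[Heavy Branch]\label{lem:heavy}
The probability that $\mathcal I$ holds and a heavy branch fails in a step that starts with total gain at most $D(w)-2g$ is at most $2J^{-2}$.
\end{lemma}

\begin{proof}
We first exclude two unlikely events.

\emph{Too many cubes.} Fix a member $x_Q\in\supp\nu$ of each heavy cube $Q$. If $Q$ has side $r$ and is ever listed, then $|x_Q(w)|\le3dr+(1+d^{3/2})r\le5d^2r$. By \eqref{eq:density} this has probability at most $5d^3r$. There are at most $1/(\eta r)$ heavy cubes of side $r$. So the expected number of cubes that are ever listed is at most $10d^3J/\eta$. This number exceeds $2^q=\eta^{-2}$ with probability at most $J^{-2}$.

\emph{Undetected light mass.} Fix a step, its starting cell $K$, and a level $j$. Let $N_j$ be the set of interior points $v$ of $K$ such that $\mu_j\{x\in S_j:|x(v)|\le\tau_1'\}<\kappa^2\tau_1$. For $\epsilon\le\tau_1'/2$, let
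\[
\rho_{j,\epsilon}(v)=\frac{\mu_j\{x\in S_j:|x(v)|\le\epsilon\}}{2\epsilon}.
\]
In the coordinates given by $T$, tile space by cubes of diameter $\tau_1'/(2r)\le\beta$. A tile that meets $N_j$ lies in $K$. The members of $S_j$ that satisfy $|x|\le\epsilon$ somewhere in this tile satisfy $|x|\le\tau_1'$ throughout it, so their total mass is below $\kappa^2\tau_1$. Each of them oscillates by at least $\tau_1'/(4\sqrt d)$ on the tile. By Fact~\ref{fact:slab}, the average of $\rho_{j,\epsilon}$ over the tile is at most $12d^{3/2}\kappa^2/\beta$. Markov's inequality gives
\[
\pr\big[w\in N_j,\ \rho_{j,\epsilon}(w)\ge\kappa/(2J)\big]\le24d^{3/2}J\beta^{k-1}.
\]
The union of these events over all steps, levels, and admissible $\epsilon\in\{2^{-1},\dots,2^{-J}\}$ has probability at most $J^{-2}$.

Now assume that $\mathcal I$ holds and that neither event occurs. Consider a heavy branch in a step that starts with gain at most $D(w)-2g$, and let $\epsilon=2^{-D(w)}$. By \eqref{eq:level}, every level $j$ that occurs satisfies $\epsilon\le2^{-g}r\le\tau_1'/2$. Since the light branch was not taken, \eqref{eq:certified} shows that $w\in N_j$ for all these $j$. Summing over them,
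\[
\sum_j\rho_{j,\epsilon}(w)<\kappa\le\rho_\epsilon(w).
\]
Hence some $x\in\supp\nu$ with $|x(w)|\le\epsilon$ belongs to no $S_j$. If $j$ is its level, then $x$ lies in a heavy cube of side $r$. This cube is listed, because $|x|\le\epsilon+2dr\le3dr$ on $K$.

After the request, $x$ is $2^{-g}\sqrt d\,r$-resolved. By Fact~\ref{fact:interior}, $|x|\le3\sqrt d\,2^{-g}r/\beta$ on the new cell. Since $\omega_K(x)\ge r$, Fact~\ref{fact:slab} shows that the volume has been multiplied by at most $6d^{3/2}2^{-g}/\beta\le2^{-g/2}$. So the step does not fail.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:fast}]
Let $\Gamma$ be the final gain of Algorithm~1. By Lemmas~\ref{lem:light} and~\ref{lem:heavy}, $\Gamma\ge D(w)-2g$ except with probability $4J^{-2}$. As $D\le J$, Lemma~\ref{lem:depth} and \eqref{eq:kg} give
\[
\E\Gamma\ge c\sqrt J/d^2-2g-1\ge kg,
\]
provided $c_0$ is small enough.

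Each inner copy serves at most $k+1$ requests. By Lemma~\ref{lem:bundle} it costs $O(d^3\log M+d^2\ell k)=O(d^3\log M)$ expected mistakes. All steps but the last gain at least $k\log M$ bits, so there are at most $1+\Gamma/(k\log M)$ inner copies. All heavy branches but the last gain at least $g/2$ bits, so the outer copy serves at most $1+2\Gamma/g$ requests. Since $g=kq$,
\[
\E[\text{mistakes}]=O\big(d^3g+d^3\,\E\Gamma/k\big)=O(d^3/k)\cdot\E\Gamma.
\]
Substituting the value of $k$ completes the proof.
\end{proof}

\subsection{Putting Everything Together: Proof of Theorem~\ref{thm:main}}\label{sec:together}

Let $2^J\ge5d^2$. We form a \emph{$J$-net} at a cell $K$ as follows. Make $K$ round, and label at no cost the examples whose sign is constant on the topological interior of $K$. Scale the others by positive numbers so that $\|\nabla x\|_\infty=1$. Each of them vanishes somewhere in $B_d$, so $|x(0)|\le d^{3/2}$. Group them by rounding the constant term to precision $2^{-J-1}$ and the other coefficients to precision $2^{-J-1}d^{-3/2}$. Keep one representative of each group. The resulting set $Y$ has size at most $(5d^{3/2}2^J)^{d+1}\le2^{3dJ}$, and each example is within $2^{-J}$ of its representative on $K$.

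Once $Y$ is labeled, the \emph{net test} predicts each remaining example by the label of its representative, and stops at the first mistake. If it makes a mistake, then the corresponding representative $y$ satisfies
\begin{equation}\label{eq:test}
|y|\le2^{-J}\quad\text{on the new cell}.
\end{equation}

Let $\mathcal M(L)$ be the supremum of the optimal expected number of mistakes, over all convex bodies in $\R^d$ and all sets of at most $2^L$ affine examples. Lemma~\ref{lem:parallel}, with one procedure per example, gives $\mathcal M(L)=O(dL)$. This is $O(d^5L^{7/8})$ for $2\le L\le48C_0d^{17}$.

For larger $L$, let $J=\lfloor L/(24d)\rfloor$. Until all examples are labeled, form a $J$-net $Y$ at the current cell and do one of the following.
\begin{enumerate}
\item If $\min_{y\in Y}|y(w)|\le2^{-J}$ has conditional probability at least $1/2$, run Proposition~\ref{pro:fast}.
\item Otherwise, label $Y$ recursively and run the net test.
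\end{enumerate}
By Fact~\ref{fact:entropy}, the expected gains sum to at most $2dL$. So the first option is used finitely often almost surely, and its total expected cost is $O(d^5L^{7/8}(\log L)^{1/4})$. Each use of the second option costs at most $\mathcal M(L/8)+1$ in expectation. By \eqref{eq:test}, it finishes the task with conditional probability at least $1/2$, so it is used at most twice in expectation. Hence
\[
\mathcal M(L)\le Cd^5L^{7/8}(\log L)^{1/4}+2\mathcal M(L/8).
\]
Since $2\cdot8^{-7/8}<1/2$, we conclude that $\mathcal M(L)=O(d^5L^{7/8}(\log L)^{1/4})$. \qed

\section{Self-Directed Learners Make $\Omega(d\sqrt{\log(n/d)})$ Mistakes}\label{sec:lower}

We now prove the formal version of Informal Theorem~\ref{inf:lower}.

\begin{theorem}[Lower Bound for a Random Target]\label{thm:lower}
Let $d\ge3$ and $n\ge2d$. There is a set of at most $n$ points in $\R^d$ on which every randomized self-directed learner makes $\Omega(d\sqrt{\log(n/d)})$ expected mistakes when $w$ is uniform on the sphere.
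\end{theorem}

\subsection{Roadmap of the Proof of Theorem~\ref{thm:lower}}

We build an arrangement of lines in the unit square with $m$ scales, and sort the mistakes by the distance from the target to the mispredicted line. Each family of lines has gaps at every scale, and comes very close to the target with probability $2^{-m}$. With $2^m$ families, some line does so with constant probability. This forces a mistake inside the small square around the target at each scale. If consecutive scales differ by a factor $2^{4m}$, the learner cannot steer around the gaps, and the mistakes at different scales are essentially distinct. The arrangement has $2^{O(m^2)}$ lines.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $m$ be a large integer, $k=2^m$ and $B=k^4$. Let $w$ be uniform on $[0,1]^2$, and let $f_i(w)=w_2+iw_1$ for $1\le i\le k$. The examples are the functions $f_i-p$, where $p\in[0,k+1)$ is a multiple of $B^{-m}$ whose $m$ fractional digits in base $B$ are all even. There are $2^{O(m^2)}$ of them. Since the prior is fixed, we may assume that the learner is deterministic.

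\begin{lemma}[A Mistake at Each Scale]\label{lem:scale}
For each $0\le t<m$, with probability at least $c$ the learner makes a mistake on an example $x$ with $B^{-t-1}/4\le|x(w)|\le2kB^{-t}$.
\end{lemma}

\begin{proof}
The variables $f_i(w)\bmod1$ are uniform and pairwise independent, because a nonsingular integer matrix preserves the uniform measure on the torus. Let $N$ count the indices $i$ for which the first $m$ fractional digits of $f_i(w)$ are even. Then $\E N=1$ and $\E N^2\le2$. So with probability at least $1/2$ we have $N\ge1$, and then some example has $|x(w)|\le B^{-m}$.

Let $S$ be the square of the grid of side $B^{-t}$ that contains $w$. With probability $0.81$, $w$ is at distance at least $B^{-t}/20$ from the boundary of $S$. Hence, with probability at least $0.3$, some line of the arrangement has at least a $10^{-3}$-fraction of $S$ on each side. Condition on such a square, and rescale it to side $1$.

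Lines that do not cross $S$ have fixed labels. Follow the run in which every prediction on a crossing line is correct. The targets consistent with this run form a shrinking polygon. It is cut out of $S$ by $2k$ constraints, an upper and a lower bound on each $f_i$. Realize each prediction by moving the relevant bound at unit speed to its new value, if that value is stricter, and stop for good if the area reaches zero. The points swept in this move are exactly the targets whose first mistake on a crossing line is that prediction. The total duration is at most $2k^2$. The final polygon lies on one side of every line, so the swept area is at least $10^{-3}$.

Consider a constraint from family $i$. Take the part of its boundary line that lies in $S$ and satisfies the constraints of all other families, and let $\lambda$ be the length of its projection to the $w_1$-axis. The endpoints of this projection are a maximum and a minimum of terms of the form $0$, $1$, or $(p-p')/(i-i')$. Here $p$ is the current value of the bound, $p'$ is that of another bound, and $i'=0$ accounts for the horizontal sides of $S$. So $\lambda\le1$, and $\lambda$ is $2$-Lipschitz in time.

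Now view $\lambda$ as a function of $p$, evaluated at the time the constraint passes $p$ and extended by zero. This function has total variation at most $4k^2+2\le5k^2$, and the constraint sweeps area $\int\lambda(p)\,dp$.

In the rescaled units, every other interval of length $1/B$ in the range of $f_i$ contains no line of family $i$. These are the intervals where the $(t+1)$-st digit is odd. Let $U$ be the union of their middle halves. It has period $2/B$ and density $1/4$. Integration by parts gives
\[
\int_U\lambda(p)\,dp\ge\frac14\int\lambda(p)\,dp-\frac{10k^2}B.
\]
Summing over the $2k$ constraints, an area of at least $10^{-3}/4-20/k\ge10^{-4}$ is swept at positions in the corresponding sets $U$. For these targets the mispredicted example has $|x(w)|\ge B^{-t-1}/4$ in the original units. It also has $|x(w)|\le2kB^{-t}$, because its line crosses $S$.
\end{proof}

Each value of $|x(w)|$ lies in at most two of the ranges in Lemma~\ref{lem:scale}. So the expected number of mistakes is $\Omega(m)$.

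An affine example in the plane is a linear example in $\R^3$. For a standard Gaussian target $v\in\R^3$ with $v_3>0$, the labels are those of the planar target $(v_1/v_3,v_2/v_3)$. On $[0,1]^2$ the density of this point is bounded below by a constant. So a Gaussian target also forces $\Omega(m)$ expected mistakes.

Finally, place a copy of the dataset in each of $\lfloor d/3\rfloor$ disjoint blocks of three coordinates, with $m=\Theta(\sqrt{\log(n/d)})$. The blocks of a Gaussian target are independent. A learner for the union thus yields a learner for any one block, by simulating the others, and so the lower bounds add. If $n/d$ is bounded by a constant, use instead the $d$ coordinate vectors, which force $d/2$ expected mistakes. \qed

\section{Self-Directed Learning of a Smoothed Halfspace}\label{sec:smooth}

A \emph{$\sigma$-smoothed target} is a uniformly random point of $w_0+B_\sigma$, where $|w_0|\le1$ and $0<\sigma\le1$. The formal version of Informal Theorem~\ref{inf:smooth} is as follows.

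\begin{theorem}[Smoothed Targets]\label{thm:smooth}\leavevmode
\begin{enumerate}
\item For every set $X$ of $n\ge4$ points in $\R^d$ there is a self-directed learner, independent of $w_0$ and $\sigma$, that labels all of $X$ and with probability at least $99\%$ makes at most $\poly(d)(\log n)^{8/9}(\log(2/\sigma))^{1/9}$ mistakes.
\item Let $d\ge3$, and let $n$ and $1/\sigma$ exceed a universal constant. There is a set of at most $n$ points such that every learner, for some $w_0$, makes $\Omega(\min\{\log n,\log(1/\sigma)\})$ mistakes with probability at least $1/5$.
\end{enumerate}
\end{theorem}

\subsection{Proof of the Upper Bound}

We boost Theorem~\ref{thm:main} to a very small failure probability under a reference prior, and then change measure. The reference prior is uniform on $[-2,2]^d$. Let $L=\lceil\log n\rceil$.

The learner runs up to $16dL$ trials. In trial $t$ it forms a $J_t$-net at the current cell, where $J_t=\lceil32dL/t+\log(5d^2)\rceil$. It labels the net as in Section~\ref{sec:together}, and abandons the trial if the number of mistakes exceeds twice the bound proved there for $\mathcal M(3dJ_t)$. If it does not abandon the trial, it runs the net test. After the last trial it labels any remaining points by halving, with at most $2dL$ mistakes. For every target, the first $N\le16dL$ trials cost at most
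\begin{equation}\label{eq:trials}
\sum_{t\le N}\poly(d)(1+L/t)^{8/9}\le\poly(d)L^{8/9}N^{1/9}
\end{equation}
mistakes.

Under the reference prior, each trial is abandoned with conditional probability at most $1/2$. By \eqref{eq:test} and Fact~\ref{fact:slab}, a trial that is not abandoned either finishes the task or gains at least $J_t-\log d\ge16dL/t$ bits. If the task is unfinished after $N$ trials, then either more than $3N/4$ of them were abandoned, or the total gain is at least $4dL$. By Azuma's inequality and Fact~\ref{fact:entropy}, this has probability at most $e^{-N/8}+2^{-2dL}$.

A $\sigma$-smoothed target has density at most $2^s$ with respect to the reference prior, where $s=\lceil d\log(2\sqrt d/\sigma)\rceil$. If $s+8\le2dL$, take $N=8(s+8)$. The task is then unfinished after $N$ trials with probability at most $2^{-7}$, and \eqref{eq:trials} gives the claim. If $s+8>2dL$, the whole run costs at most $\poly(d)L$ mistakes, which is within the claimed bound. \qed

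\subsection{Proof of the Lower Bound}

Let $\Omega=[-3,3]^2$, $p_1=(1,0)$, $p_2=(1,1)$ and $p_3=(-2,-1)$. The line $\ell_i$ through $0$ and $p_i$ has slope $s_i\in[0,1]$. The other two points lie on opposite sides of it, at vertical distance at least $1/2$. With $\epsilon=1/100$, define
\[
\varphi_i(v)=p_i+(\epsilon v_1,\ \epsilon s_iv_1+\epsilon^2v_2).
\]
Then $\varphi_i(\Omega)\subseteq\Omega$. Call the line $v_2=av_1+b$ \emph{tame} if $|a|,|b|\le2$. Its image under $\varphi_i$ is the line $v_2=s_iv_1+\epsilon a(v_1-p_{i,1})+\epsilon^2b$. This image is tame, and it stays within vertical distance $11\epsilon$ of $\ell_i$ for $|v_1|\le3$. It therefore separates the two sets $\varphi_{i'}(\Omega)$ with $i'\ne i$.

For a word $\mathbf a\in\{1,2,3\}^m$, let $\varphi_{\mathbf a}=\varphi_{a_1}\circ\dots\circ\varphi_{a_m}$. The dataset consists of the $3^m$ lines $\varphi_{\mathbf a}(\ell_1)$. Choose a uniformly random word $\mathbf b$, and let the target be any point of $\varphi_{\mathbf b}(\Omega)$. If $\mathbf a$ first differs from $\mathbf b$ at position $t$, then the label of its line is determined by $b_1,\dots,b_t$. Moreover, the two values $b_t\ne a_t$ give opposite labels.

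Fix the learner's coins and condition on $b_1,\dots,b_{t-1}$. The run is then determined until the learner first selects a word with this prefix. With probability $1/3$, that word differs from $\mathbf b$ at position $t$ and is mispredicted. These mistakes are distinct for distinct $t$. Their number is at most $m$ and has mean $m/3$, so it is at least $m/6$ with probability at least $1/5$.

The linear part of each $\varphi_i$ has least singular value at least $2^{-15}$. So $\varphi_{\mathbf b}(\Omega)$ contains the disc of radius $2^{-15m}$ about $\varphi_{\mathbf b}(0)$. View the examples as linear functions on $\R^3$, and take $w_0=(\varphi_{\mathbf b}(0),1)/5$, padding with zeros if $d>3$. If $\sigma\le2^{-15m}/100$, then every $w\in w_0+B_\sigma$ has $w_3>0$, and $(w_1/w_3,w_2/w_3)$ lies in this disc. We may thus take $m=\Omega(\min\{\log n,\log(1/\sigma)\})$. Averaging over $\mathbf b$ gives a fixed $w_0$ with the stated property. \qed

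\appendix
\section{Preliminaries and Notation}\label{app:prelim}

We write $|\cdot|$ for the Euclidean norm and $\widehat f(\xi)=\int f(s)e^{-\ii\xi\cdot s}ds$ for the Fourier transform. All our priors have densities, so almost surely no example vanishes at the target. The symbol $\omega_K$ and the terms \emph{cell}, \emph{gain}, \emph{round} and \emph{resolved} are defined in Section~\ref{sec:upper}.

\begin{fact}[Slabs]\label{fact:slab}
If $w$ is uniform on a convex body $K\subset\R^d$ and $x$ is a nonconstant affine function, then $x(w)$ has density at most $d/\omega_K(x)$. Hence $\vol K'/\vol K\le d\,\omega_{K'}(x)/\omega_K(x)$ for every convex body $K'\subseteq K$.
\end{fact}

\begin{proof}
Scale $x$ so that $|\nabla x|=1$, and take a section of $K$ by a level set of $x$, of area $A$. The body contains the two cones that join this section to a minimizer and a maximizer of $x$. So $\vol K\ge A\,\omega_K(x)/d$.
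\end{proof}

\begin{fact}[Interior Points]\label{fact:interior}
Let $0<\beta<1/(2d)$. A uniform point $w$ of a convex body $K$ satisfies $w+\beta(K-K)\subseteq K$ with probability at least $1-2d^2\beta$. If it does, and $x$ is $\tau$-resolved on $K$ with $|x(w)|\le\tau$, then $|x|\le3\tau/\beta$ on $K$.
\end{fact}

\begin{proof}
Make $K$ round. Then $K-K\subseteq B_{2d}\subseteq2dK$, so every point of $(1-2d\beta)K$ has the stated property. For the second claim, $x$ takes both values $x(w)\pm\beta\omega_K(x)$ on $K$. So $\beta\omega_K(x)\le2\tau$.
\end{proof}

\begin{fact}[Total Gain]\label{fact:entropy}
Let there be at most $2^L$ examples, with $L\ge1$. The total gain of any learner has expectation at most $2dL$, and it is at least $4dL$ with probability at most $2^{-2dL}$.
\end{fact}

\begin{proof}
The hyperplanes cut $K_0$ into at most $(2^L+1)^d\le2^{2dL}$ regions. Every cell contains the region of $w$. So the gain is at most $\log(1/p)$, where $p$ is the probability of that region. The expectation of $\log(1/p)$ is an entropy, and is at most $2dL$. The regions with $p\le2^{-4dL}$ have total probability at most $2^{-2dL}$.
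\end{proof}

\end{document}
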